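# A short proof of the error estimate for parabolic optimal control problems with control and state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the Gong–Hinze error estimate for the dG(0)–cG(1) discretization of a Neumann heat equation with pointwise control and state constraints. The setting is theirs: a convex planar domain with $C^{1,1}$ boundary, quasi-uniform meshes, a compatible initial value in $W^{2-2/s,s}$ with $s>4$, a Slater point, and time steps $k\ge C^*h^2|\log h|^3$. Under this coupling the maximum norm error of the state is estimated by perturbing the continuous resolvent. No maximum norm or weighted stability theory for the discrete evolution is needed, and no Lagrange multiplier appears. The one pointwise elliptic finite element estimate we use is proved in full.

**Keywords** Optimal control problem · State constraints · Heat equation · Finite element method · Maximum norm error estimate

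## 1 Introduction

The subject of this paper is the problem

$$\min\ J(y,u)=\frac12\|y-y_d\|_{L^2(\Omega_T)}^2+\frac\alpha2\|u\|_{L^2(\Omega_T)}^2 \tag{1.1}$$

subject to

$$y_t-\Delta y+y=u\ \text{ in }\Omega_T,\qquad \partial_ny=0\ \text{ on }\Gamma\times(0,T],\qquad y(0)=y_0, \tag{1.2}$$

and

$$u\in K_U:=\{v\in L^2(\Omega_T): a\le v\le b\},\qquad y\le\phi\ \text{ in }\Omega_T. \tag{1.3}$$

Here $\Omega\subset\mathbb R^2$ is bounded and convex with $C^{1,1}$ boundary $\Gamma$, $\Omega_T=\Omega\times(0,T]$ and $y_d\in L^2(\Omega_T)$. The numbers $\alpha>0$, $a<b$ and $\phi$ are given.

Error estimates for state constrained parabolic problems were obtained in [5] for controls depending only on time, and in [17] for constraints that are pointwise only in time. Gong and Hinze [11] treated (1.1)–(1.3) by variational discretization [13], with linear elements on quasi-uniform meshes and the dG(0) method. They assume a Slater point, a compatible initial value $y_0\in W^{2-2/s,s}(\Omega)$ with $4<s<\infty$, and

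$$k\ge C^*h^2|\log h|^3. \tag{1.4}$$

Their main result [11, Thm. 4] is

$$\alpha\|u-u_{h,k}\|_{L^2(\Omega_T)}^2+\|y-Y_{h,k}\|_{L^2(\Omega_T)}^2\le Cs^2|\log h|^2\big(h^{2-\frac4s}+k^{1-\frac2s}\big). \tag{1.5}$$

Later, Christof and Vexler [3] derived error estimates from improved regularity of the multipliers, under a compatibility assumption on the state bound.

The difficulty in (1.5) is the maximum norm error of the state. In [11] it is estimated by adapting the weighted parabolic estimates of [7, 20] and quoting $L^r$ and $L^\infty$ bounds for the Ritz projection. The simplest alternative known to us is that of Leykekhman and Vexler [14], for Dirichlet problems on convex polytopes. It needs no coupling of $h$ and $k$. It rests on complex resolvent estimates for the discrete Laplacian, the resulting discrete smoothing estimates, and maximum norm stability of the Ritz projection. Both routes require a stability theory for the discrete evolution beyond $L^2$; see [24] for a survey.

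We show that (1.4) makes such a theory unnecessary. Let $G$ and $G_h$ be the exact and discrete elliptic solution operators. The error satisfies the backward Euler recursion of the *continuous* operator, with a remainder in which $G_h-G$ acts on a difference quotient. Summing the recursion costs a factor $|\log h|$, the operator $G_h-G$ contributes $h^2|\log h|^2$, and the difference quotient contributes $k^{-1}$. So (1.4) is exactly what allows the error to be absorbed. Under the assumptions of [11], Theorem 2 bounds the left-hand side of (1.5) by

$$C\big(s+\|y_0\|_{C^{1,1-4/s}(\bar\Omega)}\big)\,|\log h|\,k^{1-\frac2s},$$

with $C$ independent of $s$. This implies (1.5).

Several ingredients are known. Writing the scheme in terms of $G_h$ goes back to [1]. Letting the continuous evolution carry the error is the idea of elliptic reconstruction [16], used for a posteriori maximum norm bounds in [6]. Absorption of comparison errors is a familiar device, recently applied to Carleman estimates in [15]. Lemma 3 is a classical estimate [23], which we prove by the weight method of [9, 19]. The construction of feasible points in Sect. 4 follows Falk [8] and Meyer [18]. Our contribution is the proof of Theorem 1. We quote only regularity results for the continuous problem and textbook finite element facts.

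Section 2 contains the assumptions and the regularity of the state. The uniform error estimate is proved in Sect. 3 and applied to the control problem in Sect. 4.

## 2 The optimal control problem

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $(v,w)_1=(\nabla v,\nabla w)+(v,w)$. The symbol $\|\cdot\|_\infty$ denotes the maximum norm and the induced operator norm. For $N\in\mathbb N$ and $4<s\le\infty$ put

$$k=T/N,\qquad \ell=1+\log N,\qquad \beta=1-\frac4s,\qquad \theta=1-\frac2s=\frac{1+\beta}2.$$

In Sects. 2 and 3, constants depend only on $\Omega$, $T$ and the quasi-uniformity of the meshes.

**Assumption 1** $y_0\in C^{1,\beta}(\bar\Omega)$ and $\partial_ny_0=0$ on $\Gamma$. We set $M=\|y_0\|_{C^{1,\beta}(\bar\Omega)}$.

*Remark 1* These hypotheses include those of [11]. A boundary of the class $O^2$ used there is $C^{1,1}$. Moreover, for $s<\infty$, Sobolev's embedding gives

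$$M\le C\beta^{-1}\|y_0\|_{W^{2-2/s,s}(\Omega)}. \tag{2.1}$$

To check the dependence on $s$, normalize $y_0$ in $W^{2-2/s,s}=(W^{1,s},W^{2,s})_{\theta,s}$. For each $r>0$ we can write $y_0=v+w$ with $\|w\|_{W^{1,s}}+r\|v\|_{W^{2,s}}\le Cr^\theta$. By the Hölder and Poincaré inequalities, the mean oscillation of $\nabla y_0$ on $\Omega\cap B_r(x)$, $x\in\bar\Omega$, is at most $Cr^{\theta-2/s}=Cr^\beta$. Summation over dyadic radii gives (2.1).

Let $Sv$ be the weak solution of (1.2) with right-hand side $v$. The map $S$ is affine.

**Assumption 2** (Slater condition) There are $\hat u\in K_U$ and $\gamma>0$ with $S\hat u\le\phi-\gamma$ in $\bar\Omega_T$.

The reduced functional $j(v)=J(Sv,v)$ is strongly convex, and the feasible set is nonempty, closed and convex. Hence (1.1)–(1.3) has a unique solution $u$, with state $y=Su$.

Let $A=-\Delta+1$ with Neumann boundary conditions, $G=A^{-1}$ and $E(t)=e^{-tA}$. We use two classical facts. First, $G$ maps $L^2(\Omega)$ into $H^2(\Omega)$, and [12, Sects. 2.3–2.4]

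$$\|v\|_{H^2}\le C\big(\|{-\Delta v+v}\|+\|\partial_nv\|_{H^{1/2}(\Gamma)}\big)\qquad\forall v\in H^2(\Omega). \tag{2.2}$$

Second, the kernel $K\ge0$ of $E(t)$ obeys the Gaussian bounds ([4, Thm. 3.2.9], [21, Chap. 6])

$$K(t,x,z)+t|\partial_tK(t,x,z)|\le Ct^{-1}e^{-t/2}e^{-c|x-z|^2/t},\qquad t>0. \tag{2.3}$$

Together with $E(t)1=e^{-t}$, this gives

$$\|E(t)\|_\infty\le e^{-t},\qquad \|AE(t)\|_\infty\le C/t. \tag{2.4}$$

The next two lemmas record standard regularity properties with the constants we need. Call a function *log-Lipschitz* if its modulus of continuity is $O(r(1+|\log r|))$.

**Lemma 1** *If $\|f\|_\infty\le1$, then $w=Gf$ satisfies $\|w\|_{W^{1,\infty}}\le C$, and $\nabla w$ is log-Lipschitz on $\bar\Omega$ with constant $C$.*

*Proof* By (2.4), $\|w\|_\infty\le1$. Let $\Phi$ map the unit disc conformally onto $\Omega$. Since $\Gamma$ is $C^{1,1}$, the derivative $\Phi'$ is log-Lipschitz and nonzero on the closed disc [22, Thm. 3.5].

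The function $W=w\circ\Phi$ solves $-\Delta W=|\Phi'|^2(f-w)\circ\Phi$ with zero Neumann data. Its reflection $W(\zeta)=W(1/\bar\zeta)$ extends it to $|\zeta|<2$ with $|W|+|\Delta W|\le C$. By the interior estimate for Poisson's equation [10, Thm. 3.9], $\nabla W$ is bounded and log-Lipschitz on the closed unit disc. The chain rule completes the proof. ∎

**Lemma 2** *Let Assumption 1 hold and $f\in L^\infty(\Omega_T)$. Then $Sf\in C(\bar\Omega_T)$ and*

$$\|Sf(t)-Sf(t')\|_\infty\le C\omega\quad\text{for }|t-t'|\le k,\qquad \omega:=k\ell\|f\|_\infty+Mk^\theta. \tag{2.5}$$

*Proof* We have $Sf(t)=E(t)y_0+\int_0^tE(t-r)f(r)\,dr$. By (2.4), the integral changes between $t$ and $t'$ by at most

$$\Big(k+\int_0^T\min\{2,Ck/r\}\,dr\Big)\|f\|_\infty\le Ck\ell\|f\|_\infty .$$

For the first term fix $z\in\bar\Omega$. Let $K_z=K(t,\cdot,z)$, and let $q$ be the linear Taylor polynomial of $y_0$ at $z$. Then $|y_0-q|\le M|x-z|^{1+\beta}$ in $\Omega$. On $\Gamma$ we have $|\partial_nq|=|\partial_n(q-y_0)|\le M|x-z|^\beta$. Green's formula gives

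$$\partial_t(E(t)y_0)(z)=(\partial_tK_z,y_0-q)-(K_z,q)-\int_\Gamma K_z\,\partial_nq .$$

By (2.3) and $|\Gamma\cap B_r(z)|\le2\pi r$, each term is at most $CMt^{\theta-1}$ in modulus for $t\le T$. Since $\theta\ge\frac12$, integration in $t$ yields (2.5).

These bounds tend to zero with $k$, and $Sf(t)\in H^2(\Omega)\subset C(\bar\Omega)$ for almost all $t$. Hence $Sf$ is continuous. ∎

## 3 Discretization and uniform error estimate for the state equation

We use the spaces of [11]. Let $\Omega^h\subset\Omega$ be an inscribed polygon with a quasi-uniform triangulation of size $h$ and nodes $x_j$, the boundary nodes lying on $\Gamma$. Each boundary triangle is enlarged by the adjacent piece of $\Omega\setminus\Omega^h$. The resulting cells $\tau$ partition $\Omega$, and $V^h\subset H^1(\Omega)$ consists of the continuous functions that are linear on each cell.

Throughout, $h\le h_0$, where $h_0<1/e$ is so small that the cells are convex and every point of $\bar\Omega$ lies within $Ch^2$ of $\Omega^h$. The nodal interpolant satisfies [2, Chap. 4]

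$$\|v-\Pi_hv\|_{L^2(\tau)}+h\|v-\Pi_hv\|_{H^1(\tau)}\le Ch^2\|D^2v\|_{L^2(\tau)}, \tag{3.1}$$

$$\|v-\Pi_hv\|_{L^\infty(\tau)}+h\|\nabla(v-\Pi_hv)\|_{L^\infty(\tau)}\le Ch\operatorname{osc}_\tau\nabla v. \tag{3.2}$$

Define $G_hf\in V^h$ by $(G_hf,\chi)_1=(f,\chi)$ for all $\chi\in V^h$. Céa's lemma and the Aubin–Nitsche argument give

$$\|(G-G_h)f\|+h\|(G-G_h)f\|_{H^1}\le Ch^2\|f\|. \tag{3.3}$$

**Lemma 3** $\eta:=\|G-G_h\|_\infty\le Ch^2|\log h|^2$.

*Proof* Let $\|f\|_\infty\le1$, and put $\rho=Gf-\Pi_hGf$ and $v=G_hf-\Pi_hGf$. Lemma 1 and (3.2) give

$$\|\rho\|_\infty+h\|\nabla\rho\|_\infty\le Ch^2|\log h|. \tag{3.4}$$

It remains to bound $v\in V^h$. Let $|v|$ attain its maximum at a point $z$ of the closed cell $\tau$, and set

$$\delta=h^{-2}\operatorname{sign}(v)\,1_\tau,\qquad g=G\delta,\qquad e=g-G_h\delta,\qquad \sigma=(|x-z|^2+h^2)^{1/2}.$$

Equivalence of norms on linear functions and Galerkin orthogonality yield

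$$c\|v\|_\infty\le(v,\delta)=(v,G_h\delta)_1=(\rho,G_h\delta)_1=(\rho,\delta)-(\rho,e)_1 .$$

Put $X^2=\|\sigma\nabla e\|^2+\|\sigma e\|^2$. Since $\|\sigma^{-1}\|\le C|\log h|^{1/2}$, (3.4) implies

$$\|v\|_\infty\le Ch^2|\log h|+Ch|\log h|^{3/2}X. \tag{3.5}$$

With $\psi=\sigma^2e$, orthogonality gives

$$X^2=(e,\psi-\Pi_h\psi)_1-2(\sigma\nabla e,e\nabla\sigma).$$

On each cell $\max\sigma\le C\min\sigma$ and $|D^2\psi|\le C(\sigma^2|D^2g|+\sigma|\nabla e|+|e|)$. Also $\sigma\ge h$ and $|\nabla\sigma|\le1$. We apply (3.1) and the Cauchy–Schwarz inequality and divide by $X$. Then (3.3) and $\|\delta\|\le C/h$ give

$$X\le C\big(h\|\sigma D^2g\|+h\|\nabla e\|+\|e\|\big)\le Ch\big(\|\sigma D^2g\|+1\big).$$

For $m=x_i-z_i$, $i=1,2$, we have $(-\Delta+1)(mg)=m\delta-2\partial_ig$ and $\partial_n(mg)=n_ig$, where the normal $n$ is Lipschitz. Applying (2.2) to $mg$ and to $hg$, and using $\|\sigma\delta\|\le C$, we obtain

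$$\|\sigma D^2g\|\le C(1+\|g\|_{H^1}).$$

Finally, $g=\int_0^\infty E(t)\delta\,dt$, so (2.3) and (2.4) give

$$\|g\|_{H^1}^2=(\delta,g)\le C\|g\|_\infty\le C\int_0^\infty e^{-t/2}\min\{h^{-2},t^{-1}\}\,dt\le C|\log h|.$$

Thus $X\le Ch|\log h|^{1/2}$, and (3.5) proves the lemma. ∎

*Remark 2* Rectangular cells, also mentioned in [11], may be included with bilinear shape functions. Only the bound for $D^2\psi$ changes. On such a cell replace $\psi$ by $\psi+\bar\sigma^2G_h\delta$, where $\bar\sigma$ is a value of $\sigma$ there. The interpolation error is unchanged. The bound for $X$ gains the term $Ch^2\|D^2G_h\delta\|$, taken cellwise, and this is at most $Ch^2\|g\|_{H^2}\le Ch$ by (3.3) and an inverse estimate.

Let $t_n=nk$, $I_n=(t_{n-1},t_n]$ and $\partial v^n=(v^n-v^{n-1})/k$, and let $\bar v^n$ denote the mean of $v$ over $I_n$. The dG(0)–cG(1) solution $Y=S_{h,k}f$ equals $Y^n\in V^h$ on $I_n$, where

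$$(\partial Y^n,\chi)+(Y^n,\chi)_1=(\bar f^n,\chi)\qquad\forall\chi\in V^h,\quad n=1,\dots,N. \tag{3.6}$$

We take $Y^0=y_0$, which produces the same $Y^1,\dots,Y^N$ as the $L^2$-projection of $y_0$. The choice $Y^0=\Pi_hy_0$ is also allowed.

**Theorem 1** *There is $C^*\ge1$ with the following property. Let Assumption 1 and (1.4) hold, let $f\in L^\infty(\Omega_T)$, and put $y=Sf$, $Y=S_{h,k}f$. Then for $1\le n\le N$ and $t\in I_n$, with $\omega$ from (2.5),*

$$\|y(t)-Y^n\|_\infty\le C\ell\omega, \tag{3.7}$$

$$\max_{\bar\Omega}y(\cdot,t)\le\max_jY^n(x_j)+C\ell\omega. \tag{3.8}$$

*Proof* Put $y^n=y(t_n)$ and $e^n=Y^n-y^n$. The mean of the state equation over $I_n$ and the scheme (3.6) read

$$\bar y^n=G(\bar f^n-\partial y^n),\qquad Y^n=G_h(\bar f^n-\partial Y^n). \tag{3.9}$$

Subtracting them gives

$$G\,\partial e^n+e^n=r^n:=(G_h-G)(\bar f^n-\partial y^n-\partial e^n)+\bar y^n-y^n .$$

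In terms of the continuous resolvent $R=(I+kA)^{-1}=G(G+k)^{-1}$, this is

$$e^n=Re^{n-1}+(I-R)r^n. \tag{3.10}$$

Since $R^{i+1}=\int_0^\infty\frac{t^ie^{-t}}{i!}E(kt)\,dt$, (2.4) yields $\|R\|_\infty\le1$ and

$$\|R^i(I-R)\|_\infty=\|kAR^{i+1}\|_\infty\le C/i\qquad(i\ge1).$$

Iterating (3.10), we find

$$\mathcal E:=\max_{0\le n\le N}\|e^n\|_\infty\le\|e^0\|_\infty+C\ell\max_n\|r^n\|_\infty .$$

Condition (1.4) implies $k\ge h^2$. Hence $\|e^0\|_\infty\le CMh^{2\theta}\le C\omega$ by (3.2). Lemma 2 gives

$$\|\bar y^n-y^n\|_\infty+k\|\bar f^n-\partial y^n\|_\infty\le C\omega, \tag{3.11}$$

and trivially $k\|\partial e^n\|_\infty\le2\mathcal E$. Therefore

$$\mathcal E\le C\ell\omega+C_1\frac{\ell\eta}{k}\,(\omega+\mathcal E).$$

From $k\ge h^2$ we also get $\ell\le C|\log h|$. So Lemma 3 and (1.4) give $\ell\eta/k\le C/C^*$. Choose $C^*$ so that $C_1\ell\eta/k\le\frac12$. As $\mathcal E$ is finite, $\mathcal E\le C\ell\omega$, and (3.7) follows from Lemma 2.

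For (3.8), note that $\|\nabla\bar y^n\|_\infty\le C\omega/k$ by (3.9), (3.11) and Lemma 1. Given $x\in\bar\Omega$, choose $x'\in\bar\Omega^h$ with $|x-x'|\le Ch^2\le Ck$. Then

$$y(x,t)\le\bar y^n(x')+C\omega\le Y^n(x')+C\ell\omega,$$

and $Y^n(x')$ is a convex combination of nodal values. ∎

*Remark 3* Nodal constraints do not force $Y^n\le\phi$ in $\Omega\setminus\Omega^h$. In [11, (4.20)] this set is handled through its area, which does not control a general Borel measure. Estimate (3.8) replaces that step.

## 4 Error estimate for the control problem

With $j_{h,k}(v)=J(S_{h,k}v,v)$, the discrete problem is

$$\min_{v\in K_U}j_{h,k}(v)\quad\text{subject to}\quad(S_{h,k}v)^n(x_j)\le\phi\quad\text{for all }n\ge1\text{ and all }j. \tag{4.1}$$

This is problem (4.1)–(4.2) of [11], because replacing $y_d$ by its means over the $I_n$ changes the functional only by a constant.

Constants may now also depend on $\alpha$, $a$, $b$, $\gamma$, $\|y_d\|_{L^2(\Omega_T)}$ and $\|y_0\|_\infty$. They remain independent of $h$, $k$, $s$ and $M$. We abbreviate $\|\cdot\|_T=\|\cdot\|_{L^2(\Omega_T)}$.

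**Theorem 2** *Let Assumptions 1 and 2 hold, let $h\le h_0$, and let (1.4) hold with $C^*$ from Theorem 1. For sufficiently small $k$, problem (4.1) has a unique solution. Whenever it has a solution $u_{h,k}$, with state $Y_{h,k}$, we have*

$$\alpha\|u-u_{h,k}\|_T^2+\|y-Y_{h,k}\|_T^2\le C\ell\big(k\ell+Mk^{1-\frac2s}\big). \tag{4.2}$$

*If $s<\infty$, the right-hand side is at most $C(s+M)|\log h|\,k^{1-2/s}$. In particular, (1.5) holds.*

*Proof* Choose $\varepsilon=C\ell(k\ell+Mk^\theta)$ so that it bounds the term $C\ell\omega$ in (3.7) and (3.8) for all $f\in K_U$.

For $v\in K_U$, both $\|Sv\|_\infty$ and $\|S_{h,k}v\|_T$ are at most $C$. The first bound follows from (2.4), and the second from testing (3.6) with $Y^n$. Hence (4.2) is trivial if $\varepsilon>\gamma$. From now on let $\lambda:=\varepsilon/\gamma\le1$, which holds for small $k$.

For $v\in K_U$ put $v^\lambda=(1-\lambda)v+\lambda\hat u\in K_U$. The bounds just noted and (3.7) give

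$$\|v^\lambda-v\|_T+\|Sv^\lambda-Sv\|_T+|j(v^\lambda)-j(v)|+|j_{h,k}(v)-j(v)|\le C\varepsilon. \tag{4.3}$$

By (3.7),

$$S_{h,k}u^\lambda\le Su^\lambda+\varepsilon\le\phi-\lambda\gamma+\varepsilon=\phi .$$

Thus $u^\lambda$ is feasible for (4.1), which therefore has a unique solution $u_{h,k}$.

Conversely, (3.8) gives $Su_{h,k}\le\phi+\varepsilon$. So $w=(u_{h,k})^\lambda$ satisfies

$$Sw\le(1-\lambda)(\phi+\varepsilon)+\lambda(\phi-\gamma)\le\phi,$$

and is feasible for (1.1)–(1.3).

The functional $j$ is quadratic and $j'(u)(w-u)\ge0$. Using (4.3) twice and the optimality of $u_{h,k}$, we obtain

$$\frac\alpha2\|w-u\|_T^2+\frac12\|Sw-y\|_T^2\le j(w)-j(u)\le j_{h,k}(u_{h,k})-j_{h,k}(u^\lambda)+C\varepsilon\le C\varepsilon .$$

By (4.3) and (3.7), $\|w-u_{h,k}\|_T+\|Sw-Y_{h,k}\|_T\le C\varepsilon$. Since $\varepsilon\le\gamma$, this proves (4.2).

Finally, $\ell\le C|\log h|$ as before, and $\log N\le\frac s2N^{2/s}$ gives $k\ell\le Csk^{1-2/s}$. This proves the second bound, and (1.5) follows with (2.1). ∎

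The dependence on $s$ in (1.5) is fully retained. By (2.1), its constant is independent of $s\ge5$ as long as $\|y_0\|_{W^{2-2/s,s}}$ stays bounded. For a given $y_0$ the constant also stays bounded as $s\downarrow4$, because the Hölder norm $M$ does.

For $y_0\in W^{2,\infty}(\Omega)$ with $\partial_ny_0=0$ we may take $s=\infty$ in (4.2), and the errors of control and state are $O(k^{1/2}\ell)$. The mesh size enters (4.2) only through (1.4), under which $h^{2-4/s}\le k^{1-2/s}$. Unlike the argument of [14], ours depends on this coupling and says nothing about smaller time steps.
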